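# Shifted limited-memory variable metric methods of optimal order for convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variationally-derived limited-memory updates of Vlček and Lukšan leave open which direction is discarded from the stored $N\times m$ matrix. We give a rule for this choice for every $m\ge3$. The resulting methods satisfy the exact quasi-Newton condition in every iteration, use no constants of the problem, and accept any Wolfe step. On convex functions with a bounded level set and Lipschitz Hessian, the error after $k$ iterations is $O(1/k^2)$. On twice continuously differentiable, uniformly convex functions with condition number $\kappa$, relative accuracy $\eta$ takes $O(\sqrt\kappa\log(1/\eta))$ iterations, plus a term independent of $\eta$. In large dimension, no method that moves in the span of its gradients has better orders. One of the methods also reproduces conjugate gradients on strictly convex quadratics with exact line searches.

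**Keywords**

Unconstrained minimization, shifted variable metric methods, limited memory, Wolfe conditions, iteration complexity, quadratic termination

## 1 Introduction

This report concerns the speed of limited-memory variable metric (VM) line search methods for minimizing $f:\mathcal R^N\to\mathcal R$. Given $x_1$, such a method computes $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. Writing $f_k=f(x_k)$, we require of $t_k>0$ only the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. The matrices must satisfy the quasi-Newton condition

$$H_{k+1}y_k=s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

Vlček and Lukšan [15] take $H_k=\zeta_kI+U_kU_k^T$, where $U_k$ has $m$ columns, and obtain $U_{k+1}$ from a least-change problem. Its solution contains two free vectors, one of which decides what is forgotten. They choose these vectors by analogy with the BFGS method and prove $\liminf|g_k|=0$ for uniformly convex functions. In their tests the methods can lose to other limited-memory methods on ill-conditioned problems.

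We ask whether a few stored vectors can give the efficiency of conjugate gradients when (1.2) is enforced, the steps are inexact and $f$ is not quadratic. The classical Krylov subspace argument is unavailable. Even on a quadratic, a wrong starting direction destroys the termination of conjugate gradients [14].

We show that three columns suffice, provided that the discarded direction is orthogonal to two recursively computed vectors in $\mathcal R^m$. Let $f$ be convex with minimum $f_*$, and let its initial level set have finite diameter $R$. Suppose that, within distance $2R$ of a minimizer, the Hessian has norm at most $L$ and Lipschitz constant $M$. For all steps satisfying (1.1), our methods give

$$f_k-f_*\le C\,\frac{LR^2+MR^3}{k^2}. \tag{1.3}$$

If $f$ is also uniformly convex with modulus $\underline G$ and $\kappa=L/\underline G$, they reduce the error by the factor $\eta\le1/2$ within

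$$C\left(\sqrt\kappa\,\log\frac1\eta+\Big(\frac{M^2(f_1-f_*)}{\underline G^3}\Big)^{1/4}\right) \tag{1.4}$$

iterations. Throughout, $C$ denotes constants that depend only on $\varepsilon_1,\varepsilon_2$. A Hessian that is Hölder continuous with exponent $\nu$ gives $O(k^{-1-\nu})$ in place of (1.3). With only a bound on the Hessian we prove $O(1/k)$.

We know of no earlier bound of these optimal orders for a limited-memory method obeying (1.2) under arbitrary Wolfe steps. The limited-memory BFGS method converges linearly on uniformly convex functions [9]. For the full BFGS method, [5] proves the bound $O(\kappa\log(1/\eta))$, followed by faster phases whose onset depends on $N$. The merely convex case is treated in [1].

Optimal orders have been reached by other means: extrapolation [12], subspace minimization [11], [10], [6], [8], switching from conjugate gradients to Nesterov's method [7], and an extragradient scheme with a learned full matrix [4]. Our two protected vectors correspond to the displacement and the weighted gradient sum of Nemirovski [11], but no subspace problem is solved. Renewing such aggregates without restarting the iteration is an idea of [6]; see also [8]. Our determinant argument follows [13] and [15].

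Section 2 contains the methods and their analysis. Section 3 discusses their cost and the limits of the results.

## 2 Shifted methods with protected directions

We usually drop the index $k$ and write $+$ for $k+1$. For a shift $\sigma>0$ put

$$b=s^Ty,\quad \hat a=y^Ty,\quad \mu=\frac{\sigma\hat a}b,\quad \tilde s=s-\sigma y,\quad \tilde b=\tilde s^Ty=(1-\mu)b,\quad V=I-\frac{sy^T}b .$$

Thus $Vs=0$ and $V^Ty=0$. We always have $\mu\le1/2$. It is convenient to factor the shift out of the VM matrix:

$$H=\zeta K,\qquad K=S-uu^T,\qquad S=I+ZZ^T. \tag{2.1}$$

Here $Z$ is an $N\times m$ matrix, and initially $\zeta=1$, $Z=0$, $u=0$. Let $\tau=t\zeta$, $h=g^TKg$ and $\delta=f-f_+$. Then $s=-\tau Kg$, and (1.1) reads

$$\delta\ge\varepsilon_1\tau h,\qquad b\ge(1-\varepsilon_2)\tau h. \tag{2.2}$$

### 2.1 General expression of the update

Fix $\phi\in[0,1]$. For a unit vector $z\in\mathcal R^m$ we use the update

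$$\zeta_+=\sigma,\qquad Z_+=VZ(I-zz^T)+\frac{\tilde sz^T}{\sqrt{\sigma\tilde b}},\qquad u_+=\sqrt{\frac{\phi\sigma}{\tilde b}}\;Vy. \tag{2.3}$$

For $\phi=0$ this is the variationally-derived update (2.22) of [15], with $U=\sqrt\zeta Z$, $\varrho=1$, $\gamma=\sigma/\zeta$ and $Ty=s$. The method VAR2 of [15] uses $Ty=\tilde s$ instead. The value $\phi=1$ will give quadratic termination. Other variationally-derived methods with that property appear in [16].

For the analysis we introduce $\bar u\in\mathcal R^m$ and $\hat u\in\mathcal R^{N+m}$, both initially zero, and two matrices:

$$\bar u_+=-\sqrt\phi\,\mu z,\qquad \hat u_+=\begin{pmatrix}\sqrt{\phi\sigma\tilde b}\;y/b\\ \bar u_+\end{pmatrix},\qquad W=(I,\;Z),\qquad P=I-\hat u\hat u^T. \tag{2.4}$$

**Lemma 2.1.** *Let $b>0$ and $0<\mu\le1/2$. Then*

$$K_+=V\Big(I+Z(I-zz^T)Z^T+(1-\phi)\frac{\sigma}{\tilde b}\,yy^T\Big)V^T+\frac{ss^T}{\sigma b}, \tag{2.5}$$

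*and $S_+$ is given by the same expression with $\phi=0$. In particular, $H_+y=s$. Moreover,*

$$|\hat u_+|^2=\phi\mu,\qquad K_+=W_+P_+W_+^T,\qquad \tfrac12I\preceq P_+\preceq I,\qquad \tfrac12S_+\preceq K_+\preceq S_+. \tag{2.6}$$

**Proof.** We first verify that

$$I+\frac{\tilde s\tilde s^T}{\sigma\tilde b}=V\Big(I+\frac\sigma{\tilde b}\,yy^T\Big)V^T+\frac{ss^T}{\sigma b}.$$

Both sides are symmetric and map $y$ to $s/\sigma$. On vectors $x\perp s$, both have the quadratic form $|x|^2+\sigma(y^Tx)^2/\tilde b$. These vectors and $y$ span $\mathcal R^N$, so the identity holds.

Adding $VZ(I-zz^T)Z^TV^T$ gives $S_+$, and subtracting $u_+u_+^T$ gives (2.5). Hence $K_+y=s/\sigma$.

Next, $|\hat u_+|^2=\phi\mu(1-\mu)+\phi\mu^2=\phi\mu\le1/2$. Since $Z_+z=\tilde s/\sqrt{\sigma\tilde b}$,

$$W_+\hat u_+=\sqrt{\frac{\phi\sigma}{\tilde b}}\;\frac{\tilde by-\hat a\tilde s}{b}=\sqrt{\frac{\phi\sigma}{\tilde b}}\Big(y-\frac{\hat a}bs\Big)=u_+ .$$

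Together with $W_+W_+^T=S_+$ this proves (2.6). □

The last three relations of (2.6) also hold for $k=1$. By induction and (2.2), all $H_k$ are positive definite, and $b_k>0$ whenever $g_k\ne0$.

### 2.2 Choice of the shift and of the discarded direction

**Algorithm 2.1.** Let $m\ge3$ and $\phi\in[0,1]$. Start with $p=q=0\in\mathcal R^m$, $\bar\sigma_0=\infty$ and $\Gamma_0=\bar\Gamma=0$. For $k=1,2,\dots$, while $g_k\ne0$:

1. Take any step along $d=-Hg$ that satisfies (1.1).
2. Set
$$\bar\sigma_k=\min\Big(\bar\sigma_{k-1},\frac b{2\hat a}\Big),\qquad \sigma=\min\Big(\bar\sigma_k,\;\tau\sqrt{\bar\sigma_kh/b}\Big),\qquad \omega=\frac1{\bar\sigma_kh}. \tag{2.7}$$
3. Set $v=Z^Tg-(u^Tg)\bar u$ and $\tilde q=q-\omega v$. Choose any unit vector $z\in\mathcal R^m$ with
$$z^Tp=z^T\tilde q=0. \tag{2.8}$$
4. Compute $\zeta_+,Z_+,u_+,\bar u_+$ by (2.3)–(2.4), and set
$$p_+=p+\sqrt{\sigma\tilde b}\Big(\frac{y^TZp}b+1\Big)z,\qquad q_+=\tilde q+\sqrt{\sigma\tilde b}\Big(\frac{y^TZ\tilde q}b-\frac\omega\tau\Big)z. \tag{2.9}$$
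5. Set $\Gamma_k=\Gamma_{k-1}+\omega/\bar\sigma_k$. If $\Gamma_k\ge2\bar\Gamma$, set $\bar\Gamma=\Gamma_k$ and $p_+=q_+=0$.

When the test in Step 5 succeeds, we say that a *cycle* ends. The first cycle is $\{1\}$. If a cycle begins at $i$, it ends at the first $n$ with $\Gamma_n\ge2\Gamma_{i-1}$. The VM matrix is never reset.

**Theorem 2.1.** *Let $\phi=1$, let $f$ be a strictly convex quadratic function and let the line searches be exact. Then Algorithm 2.1 generates the conjugate gradient iterates, and so stops after at most $N$ steps.*

**Proof.** Exact steps satisfy (1.1) because $\varepsilon_1<1/2$, and $d_1=-g_1$. Suppose that $x_1,\dots,x_{k+1}$ are the conjugate gradient iterates. Then $g_{k+1}$ is orthogonal to the span of $g_1,\dots,g_k$. This span contains $s_k$ and, by (2.3), the columns of $Z_k$. Thus (2.5) gives

$$K_{k+1}g_{k+1}=g_{k+1}-\frac{y_k^Tg_{k+1}}{b_k}\,s_k,$$

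so $d_{k+1}$ is a positive multiple of the Hestenes–Stiefel direction [3]. □

### 2.3 Estimate of the stepsizes

The bound $S\succeq I$ prevents the steps from being short on average.

**Lemma 2.2.** *If Algorithm 2.1 performs $k$ iterations, then*

$$\sum_{j=1}^k\sqrt{\omega_j\delta_j}\;\ge\;\tfrac25\sqrt{\varepsilon_1(1-\varepsilon_2)}\;k. \tag{2.10}$$

**Proof.** For positive definite $A$ and $\alpha>0$ we have

$$\det(VAV^T+\alpha ss^T)=\alpha\,s^TA^{-1}s\,\det A .$$

Indeed, a change of variables reduces this to $A=I$. Take an orthonormal basis beginning with $s/|s|$. In it, $VV^T$ is singular and its trailing block of order $N-1$ is the identity. Adding $\alpha|s|^2$ to its first entry therefore gives the determinant $\alpha|s|^2$.

Now let $A=S+(\sigma/\tilde b)yy^T$. Lemma 2.1 gives $S_+\preceq VAV^T+ss^T/(\sigma b)$. From $S\succeq I$ we get $\det A\le(1+\sigma\hat a/\tilde b)\det S\le2\det S$. From $A\succeq K$ we get $s^TA^{-1}s\le\tau^2h$.

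Put $c=\tau^2h/(\bar\sigma b)$, so that $\sigma=\bar\sigma\min(1,\sqrt c)$. Then

$$\frac{\det S_+}{\det S}\le\frac{2\tau^2h}{\sigma b}=2\max(c,\sqrt c).$$

Since $\det S_{k+1}\ge1=\det S_1$, the arithmetic–geometric mean inequality yields

$$\sum_{j\le k}\max(c_j^{1/2},c_j^{1/4})\ge k/\sqrt2.$$

Using $c^{1/4}\le c^{1/2}+1/4$, we obtain $\sum_{j\le k}\sqrt{c_j}\ge2k/5$. Finally, $\varepsilon_1(1-\varepsilon_2)c\le\omega\delta$ by (2.2). □

### 2.4 Distance to the minimizer in the variable metric

Fix a point $x_*$ and write $e=x-x_*$. For $w\in\mathcal R^m$ define

$$\Psi(w)=\xi^TP^{-1}\xi,\qquad \xi=\begin{pmatrix}e-Zw\\ w\end{pmatrix}.$$

Then $W\xi=e$, $\Psi\ge0$ and $\Psi(0)\le2|e|^2$. The minimum of $\Psi$ is $e^TK^{-1}e$, but the minimizing $w$ depends on $x_*$. The next lemma follows a vector $w$ that can be updated without knowing $x_*$. Discarding a direction orthogonal to it costs nothing.

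**Lemma 2.3.** *Let $w\in\mathcal R^m$, $\theta\in\mathcal R$ and $w'=w-\theta v$, and suppose that $z^Tw'=0$. Put*

$$\beta=1-\frac\theta\tau+\frac{y^TZw'}b,\qquad w_+=w'+\beta\sqrt{\sigma\tilde b}\;z .$$

*Then*

$$\Psi_+(w_+)\le\Psi(w)-2\theta\,g^Te+\theta^2h+\sigma\,\frac{(y^Te_+)^2}b . \tag{2.11}$$

**Proof.** The last $m$ components of $PW^Tg$ form the vector $v$. Hence $\xi'=\xi-\theta PW^Tg$ has the form $(r,w')$ with $r\in\mathcal R^N$. Since $P^{-1}\succeq I$,

$$|r|^2+|w'|^2\le\xi'^TP^{-1}\xi'=\Psi(w)-2\theta\,g^Te+\theta^2h. \tag{2.12}$$

Further, $r+Zw'=W\xi'=e+(\theta/\tau)s$. Using $Zw'=VZw'+s\,y^TZw'/b$, we find

$$e_+=r+VZw'+\beta s,\qquad y^Te_+=y^Tr+\beta b .$$

Because $z^Tw'=0$, formula (2.3) gives $Z_+w_+=VZw'+\beta\tilde s$. Thus $\xi_+=(r+\beta\sigma y,\,w_+)$. With $\tilde b+\sigma\hat a=b$ and (2.4),

$$|\xi_+|^2=|r|^2+|w'|^2+2\sigma\beta\,y^Tr+\sigma\beta^2b,\qquad \hat u_+^T\xi_+=\sqrt{\phi\sigma\tilde b}\;\frac{y^Tr}b .$$

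Now $P_+^{-1}=I+\hat u_+\hat u_+^T/(1-\phi\mu)$ and $\phi(1-\mu)\le1-\phi\mu$. Therefore

$$\Psi_+(w_+)\le|\xi_+|^2+\sigma\frac{(y^Tr)^2}b=|r|^2+|w'|^2+\sigma\frac{(y^Tr+\beta b)^2}b ,$$

and (2.12) completes the proof. □

By (2.8)–(2.9), within a cycle the lemma applies to

$$w_j=p_j+\lambda q_j,\qquad\theta_j=\lambda\omega_j \tag{2.13}$$

for every $\lambda$ simultaneously. At the end of a cycle, $w_+$ is formed before the reset. We can thus choose $\lambda$ afterwards, using quantities unknown to the algorithm.

### 2.5 Estimate of the curvature term

**Assumption 2.1.** *The function $f$ is convex and twice continuously differentiable on $\mathcal R^N$, with Hessian $G$. The set $\{f\le f_1\}$ has finite diameter $R$, the point $x_*$ is a minimizer, and $\|G(x)\|\le L$ on $\mathcal B=\{x:|x-x_*|\le2R\}$.*

Let $\Delta_k=f_k-f_*$, and let $R_k$ be the diameter of $\{f\le f_k\}$. We have $y=\bar Gs$, where the mean Hessian $\bar G$ along the step satisfies $0\preceq\bar G\preceq LI$. Hence

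$$\bar\sigma_k\ge\frac1{2L},\qquad b_k\le LR_k^2,\qquad \Delta_k\le g_k^Te_k\le LR_k^2, \tag{2.14}$$

where the last two inequalities use convexity and $\nabla f(x_*)=0$. We call $\chi_k>0$ *admissible* if

$$LR_k^2\le\chi_k^2\Delta_k,\qquad \big|e_k^T\big(G(x_k+\alpha e_k)-G(x_k)\big)e_k\big|\le\chi_k\Delta_k(1+\chi_k|\alpha|)\quad\text{for }|\alpha|\le1. \tag{2.15}$$

Only the variation of the Hessian along rays from $x_*$ enters here.

**Lemma 2.4.** *Let Assumption 2.1 hold and let $\chi$ be admissible. Put $Q=\chi^2\Delta$ and $\ell=g^Te$. Then*

$$\frac{(y^Te_+)^2}b\le16\big(\sqrt{Q\ell}+Q^{2/3}b^{1/3}\big). \tag{2.16}$$

**Proof.** By (2.14)–(2.15), $\Delta\le\ell\le Q$ and $b\le Q$. The convex function $\psi(\alpha)=f(x+\alpha e)-f(x)-\alpha\ell$ satisfies

$$\psi(0)=\psi'(0)=0,\qquad\psi'(-1)=-\ell,\qquad|\psi''(\alpha)-\psi''(0)|\le\sqrt{Q\ell}+Q|\alpha|\quad(|\alpha|\le1).$$

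With $\alpha_0=\sqrt{\ell/Q}\le1$ we get

$$\ell\ge\int_{-\alpha_0}^0\psi''\ge\alpha_0\big(\psi''(0)-\tfrac32\sqrt{Q\ell}\big).$$

So $\psi''(0)\le\frac52\sqrt{Q\ell}$, and $\psi(\alpha)\le\alpha^2\big(\frac74\sqrt{Q\ell}+\frac16Q|\alpha|\big)$ for $|\alpha|\le1$.

Let $a=\sqrt{Q\ell}+Q^{2/3}b^{1/3}$ and $\alpha_1=\sqrt{b/a}$. Then $\alpha_1\le(b/Q)^{1/3}\le1$, so $\psi(\pm\alpha_1)\le2a\alpha_1^2=2b$. Using convexity at $x_+$ and then at $x$,

$$f(x+\alpha e)\ge f_++g_+^T(\alpha e-s)\ge f(x)+g^Ts+g_+^T(\alpha e-s).$$

This says that $\alpha\,y^Te\le b+\psi(\alpha)$. Taking $\alpha=\pm\alpha_1$ gives $|y^Te|\le3\sqrt{ab}$. Since $y^Te_+=y^Te+b$ and $b\le a$, we conclude that $|y^Te_+|\le4\sqrt{ab}$. □

The damping of $\sigma$ in (2.7) allows this term to be absorbed, however many iterations a cycle has. Put $E_k=\bar\sigma_k\Delta_k$, which is a decreasing sequence.

**Lemma 2.5.** *Let Assumption 2.1 hold, let the $\chi_j$ be admissible and let $\{i,\dots,n\}$ be a completed cycle. Then*

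$$\Gamma_n\le C\Big(\frac{R_i^2}{E_n^2}+\frac1{E_n^3}\sum_{j=i}^n\chi_j^2E_j^2\,\frac{\delta_j}{\Delta_j}\Big),\qquad \Gamma_n-\Gamma_{n-1}\le\frac{2R_n^2}{E_n^2}. \tag{2.17}$$

**Proof.** Use (2.13) with $\lambda=E_n/2$. Consider one iteration of the cycle and put $\pi=Q\bar\sigma\tau/\theta$. By (2.7) and (2.2),

$$\sigma^2\le\frac{\bar\sigma\tau}{1-\varepsilon_2},\qquad\sigma^3b\le\bar\sigma^2\tau^2h,\qquad \pi=\frac{Q\bar\sigma^2\tau h}\lambda\le\frac{\chi^2E^2}{\varepsilon_1\lambda}\,\frac\delta\Delta .$$

The arithmetic–geometric mean inequality gives

$$16\sigma\sqrt{Q\ell}\le\theta\ell+\frac{64\pi}{1-\varepsilon_2},\qquad 16\sigma Q^{2/3}b^{1/3}\le\big((64\pi)^2\theta^2h\big)^{1/3}\le\frac{128\pi+\theta^2h}3 .$$

Lemmas 2.3 and 2.4 now yield

$$\Psi_+(w_+)\le\Psi(w)-\theta\Delta+\tfrac43\theta^2h+\frac{107\,\pi}{1-\varepsilon_2}.$$

Since $\Gamma_j-\Gamma_{j-1}=1/(\bar\sigma_j^2h_j)$ and $E_j\ge E_n$,

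$$\theta_j\Delta_j-\tfrac43\theta_j^2h_j=\big(\lambda E_j-\tfrac43\lambda^2\big)(\Gamma_j-\Gamma_{j-1})\ge\tfrac16E_n^2(\Gamma_j-\Gamma_{j-1}).$$

Sum over the cycle, using $w_i=0$, $\Psi_i(0)\le2R_i^2$ and $\Psi_{n+1}\ge0$:

$$\tfrac16E_n^2(\Gamma_n-\Gamma_{i-1})\le2R_i^2+\frac{214}{\varepsilon_1(1-\varepsilon_2)E_n}\sum_{j=i}^n\chi_j^2E_j^2\,\frac{\delta_j}{\Delta_j}.$$

The first assertion follows from $\Gamma_n\le2(\Gamma_n-\Gamma_{i-1})$. The second follows from $h_n\ge|g_n|^2/2$ and $\Delta_n\le|g_n|R_n$. □

### 2.6 Global rate of convergence

Divide the iterations into levels

$$I_l=\{j:\,16^{-l-1}\Delta_1<\Delta_j\le16^{-l}\Delta_1\},\qquad l\ge0.$$

**Theorem 2.2.** *Consider Algorithm 2.1 under Assumption 2.1, with any steps satisfying (1.1). Let the $\chi_j$ be admissible, and let $X_l\ge0$ satisfy $\chi_j\le X_l$ for $j\in I_l$. If $\Delta_k>16^{-\bar l}\Delta_1$ for an integer $\bar l\ge1$, then*

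$$k\le C\sum_{l=0}^{\bar l-1}X_l . \tag{2.18}$$

**Proof.** We consider only the iterations $1,\dots,k$. Give $j$ the label $(l,r)$ if $j\in I_l$ and $16^r\le2L\bar\sigma_j<16^{r+1}$. By (2.14), $r\ge0$.

As $j$ grows, $l$ does not decrease and $r$ does not increase. The indices with a given label therefore form an interval $J$, which we call a block. Put

$$E_J=\frac{16^{r-l}\Delta_1}{2L},\qquad D_J=E_J\,\Gamma_{\max J},\qquad \rho_J=16^{-r}+\sum_{j\in J}\frac{\delta_j}{\Delta_j}.$$

For $j\in J$ we have, using (2.15),

$$E_J/16<E_j<16E_J,\qquad R_j^2\le2\cdot16^{-r}X_l^2E_J. \tag{2.19}$$

Let $J^-$ be the preceding block, with $D_{J^-}=0$ if there is none. We claim that

$$D_J\le\tfrac14D_{J^-}+CX_l^2\rho_J. \tag{2.20}$$

Write $J=\{j_1,\dots,j_2\}$, and let $\{i,\dots,n\}$ be the last completed cycle with $n\le j_2$. Step 5 gives $\Gamma_{j_2}\le2\Gamma_n$. There are three cases.

- If $n<j_1$, then $\Gamma_n\le\Gamma_{j_1-1}$.
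- If $i<j_1\le n$, then $\Gamma_{n-1}<2\Gamma_{i-1}\le2\Gamma_{j_1-1}$. The second inequality of (2.17), with (2.19), gives $\Gamma_n\le2\Gamma_{j_1-1}+CX_l^2\rho_J/E_J$.
- If $j_1\le i$, the whole cycle lies in $J$. The first inequality of (2.17), with (2.19), gives $\Gamma_n\le CX_l^2\rho_J/E_J$.

In every case $\Gamma_{j_2}\le4\Gamma_{j_1-1}+CX_l^2\rho_J/E_J$. Since $E_J\le E_{J^-}/16$, this proves (2.20).

Within one level, $\sum_{j\in I_l}\delta_j/\Delta_j\le16$, and different blocks have different $r$. Thus $\sum_{J\subset I_l}\rho_J\le18$. Let $\bar D_l=\sum_{J\subset I_l}D_J$, and let $l^-$ be the preceding nonempty level, with $\bar D_{l^-}=0$ if there is none. Summing (2.20) gives

$$\bar D_l\le\tfrac14(\bar D_l+\bar D_{l^-})+CX_l^2,\qquad\text{hence}\qquad\sqrt{\bar D_l}\le\sqrt{\bar D_{l^-}/3}+CX_l .$$

Summing over the nonempty levels, we obtain $\sum_l\sqrt{\bar D_l}\le C\sum_{l<\bar l}X_l$.

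Finally, $\omega_j\Delta_j=E_j(\Gamma_j-\Gamma_{j-1})$, so $\sum_{j\in I_l}\omega_j\Delta_j\le16\bar D_l$ by (2.19). The Schwarz inequality gives

$$\sum_{j\in I_l}\sqrt{\omega_j\delta_j}\le\Big(\sum_{j\in I_l}\frac{\delta_j}{\Delta_j}\Big)^{1/2}\Big(\sum_{j\in I_l}\omega_j\Delta_j\Big)^{1/2}\le16\sqrt{\bar D_l},$$

and (2.18) follows from Lemma 2.2. □

**Corollary 2.1.** *Let Assumption 2.1 hold, and let $\|G(x)-G(x')\|\le M|x-x'|^\nu$ on $\mathcal B$ for some $\nu\in[0,1]$. Then the iterates of Algorithm 2.1 satisfy*

$$f_k-f_*\le C\Big(\frac{LR^2}{k^2}+\frac{MR^{2+\nu}}{k^{1+\nu}}\Big). \tag{2.21}$$

*In particular, $\nu=1$ gives (1.3). The choice $\nu=0$, $M=L$ is always possible.*

**Proof.** Because $(\chi|\alpha|)^\nu\le1+\chi|\alpha|$, the number

$$\chi_j=\max\Big\{\big(LR_j^2/\Delta_j\big)^{1/2},\;\big(MR_j^{2+\nu}/\Delta_j\big)^{1/(1+\nu)}\Big\} \tag{2.22}$$

is admissible. Let $\Delta_k>0$ and define $\bar l$ by $k\in I_{\bar l-1}$. For $j\in I_l$ we have $R_j\le R$ and $\Delta_j>16^{\bar l-l-2}\Delta_k$. Both exponents in (2.22) lie in $[1/2,1]$, so summing geometric series in (2.18) gives

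$$k\le C\Big(\big(LR^2/\Delta_k\big)^{1/2}+\big(MR^{2+\nu}/\Delta_k\big)^{1/(1+\nu)}\Big).$$

One of the two terms is at least $k/(2C)$, which implies (2.21). □

**Corollary 2.2.** *Let Assumption 2.1 hold, and let $f(x)-f_*\ge\frac12\underline G|x-x_*|^2$ on $\{f\le f_1\}$, with $\underline G>0$. Put $\kappa=L/\underline G$. Suppose that $0<\eta\le1/2$ and that an iterate of Algorithm 2.1 has $\Delta_k>\eta\Delta_1$. Then*

$$k\le C\min\Big\{\kappa\log\frac1\eta,\;\;\sqrt\kappa\,\log\frac1\eta+k_0\Big\},$$

*where $k_0$ depends on neither $\eta$ nor the choices made in the algorithm. If $G$ has Lipschitz constant $M$ on $\mathcal B$, one can take $k_0=(M^2\Delta_1/\underline G^3)^{1/4}$, which gives (1.4).*

**Proof.** We have $\kappa\ge1$, $|e_j|^2\le2\Delta_j/\underline G$ and $R_j^2\le8\Delta_j/\underline G$. We apply Theorem 2.2 with $\bar l=\lceil\log_{16}(1/\eta)\rceil$.

The value $\chi_j=8\kappa$ is always admissible, which gives the first bound.

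By continuity of $G$ at $x_*$, there is $\bar\Delta>0$ such that $\Delta_j\le\bar\Delta$ implies $\|G(x_j+\alpha e_j)-G(x_j)\|\le\underline G/2$ for $|\alpha|\le1$. For such $j$, the value $\chi_j=\sqrt{8\kappa}$ is admissible. Only a fixed number of levels reach above $\bar\Delta$, which gives the second bound.

If $G$ is Lipschitz, (2.22) gives $\chi_j\le\sqrt{8\kappa}+5(M^2\Delta_j/\underline G^3)^{1/4}$. We may then take $X_l=\sqrt{8\kappa}+5\cdot2^{-l}k_0$. □

These orders cannot be improved in large dimension. The argument is classical, see [2], and we recall it because $R$ here is the diameter of a level set.

**Theorem 2.3.** *Let $N>k\ge1$ and $\kappa=L/\underline G>1$. There are a quadratic function with spectrum in $[\underline G,L]$ and a point $x_1$ such that every method with $s_j\in\operatorname{span}\{g_1,\dots,g_j\}$ has*

$$\Delta_{k+1}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\Delta_1 .$$

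*For $\sqrt\kappa=2k+1$ this gives $\Delta_{k+1}\ge LR^2/\big(60(2k+1)^2\big)$.*

**Proof.** Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial $T_k$, mapped to $[\underline G,L]$, and let $l_0,\dots,l_k$ be their Lagrange polynomials. The signs of $l_i(0)$ alternate, so

$$T:=\sum_i|l_i(0)|=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k .$$

Take the $\lambda_i$ as eigenvalues, and let any others equal $L$. Choose $e_1$ in the span of the first $k+1$ eigenvectors, so that the $i$-th contributes $|l_i(0)|$ to $\Delta_1$. Then $\Delta_1=T$.

We have $e_{k+1}=\Pi(G)e_1$ for a polynomial $\Pi$ of degree at most $k$ with $\Pi(0)=1$. By the Schwarz inequality,

$$1=\Big(\sum_il_i(0)\Pi(\lambda_i)\Big)^2\le T\Delta_{k+1},$$

that is, $\Delta_{k+1}\ge\Delta_1/T^2$. For the last assertion use $R^2=8\Delta_1/\underline G$ and $8(1+1/k)^{2k}<60$. □

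## 3 Computational aspects

Besides the vectors needed by any line search method, Algorithm 2.1 stores $Z$, $u$ and $O(m)$ further numbers. Update (2.3) is the rank-two correction

$$Z_+=Z-\frac{s\,y^TZ}b+\Big(\frac{\tilde s}{\sqrt{\sigma\tilde b}}-VZz\Big)z^T,$$

and a vector satisfying (2.8) can be found in $O(m)$ operations. An iteration therefore costs $O(mN)$ operations and one line search.

For $m>3$, the vector $z$ can be any unit vector in a subspace of dimension at least $m-2$. Any heuristic choice, including that of [15], can be projected onto this subspace and normalized, provided the projection is nonzero. All the bounds above remain valid.

The results assume exact arithmetic and count iterations rather than function evaluations. We do not claim that the dependence on $M$, or the exponent in (2.21) for $\nu<1$, is best possible. The constants have not been optimized, and no numerical tests have been made.
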